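\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\CR}{\mathcal{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\mathrm{w}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\semi}{\mathrm{sc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Spectral shrinkage and asymptotic minimax risk at every rank\\ with heteroscedastic Gaussian noise}
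\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the denoising of $n$ vectors in $\R^p$ that lie in an unknown subspace of unknown dimension $r\ge1$ and are observed in Gaussian noise with known covariance $\Sigma$. For $p\le n$ we construct a singular value shrinker which, used with noise whitening, has error covariance at most $1+o(1)$ times the Cram\'er--Rao matrix as $n\to\infty$. The inequality holds in the positive semidefinite order, uniformly over all ranks, all signals, and all $\Sigma$. No estimator can improve on it uniformly. The condition on the dimensions is sharp: if $p/n\to\gamma>1$ and $r/n\to\rho<1$, then for some $\Sigma$ no estimator has this property. For every $p$, we show that the minimax squared Frobenius error over matrices of rank at most $r$, among all estimators, is $1+o(1)$ times $n(\sigma_1+\dots+\sigma_r)+r(\sigma_{r+1}+\dots+\sigma_p)$, where $\sigma_1\ge\dots\ge\sigma_p$ are the eigenvalues of $\Sigma$. When $p\le n$, shrinkage with whitening attains this value. The main tool is a new monotonicity property of eigenvector overlaps under free convolution, which needs no spectral gap.
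\end{abstract}

\section{Introduction}

A common way to denoise a low-rank matrix in heteroscedastic noise has three steps: whiten the noise, shrink the singular values, and undo the whitening. Leeb and Romanov \cite{LR} found the best singular values for the middle step in the spiked model. In that model the rank and the signal strengths stay fixed as the matrix grows, and the noise covariance is well conditioned. They also proved that the procedure approaches the best linear predictor when $p/n\to0$.

Two questions remain. The first is how the procedure compares with all other estimators when $p$ is comparable to $n$. The second is what can be done outside the spiked model. When the rank is proportional to the dimension, the singular values of signal and noise can merge into one bulk, and the formulas of the spiked model no longer apply. In this regime the bounds of Donoho and Gavish \cite{DG} determine the minimax risk only up to a constant factor, even for white noise.

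We address both questions through a comparison with an oracle. Suppose that $r$ of the $n$ observations are left as they are, and that the other $n-r$ are projected onto the \emph{true} principal subspace by generalized least squares. The total error covariance of this oracle equals the Cram\'er--Rao matrix of the problem. One expects to attain it for very strong signals, and to do worse near the detection threshold, as the truncated SVD does. We show that for $p\le n$ no such loss is necessary, at any rank.

\subsection{Overview of results}

Throughout, the noise is Gaussian and its covariance $\Sigma$ is known.

\subsubsection{Shrinkage with whitening at every rank}

Algorithm \ref{alg} whitens, shrinks and unwhitens, and is not given the rank. Let $p\le n$, and let the columns of the signal $X$ lie in a subspace with orthonormal basis $U\in\R^{p\times r}$, $r\ge1$. Theorem \ref{thm-main} shows that, as $n\to\infty$ and the tuning parameter tends slowly to zero,
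\begin{align}
\label{eq-intro}
\E(\hat X-X)(\hat X-X)^\top\preceq(1+o(1))\left[r\Sigma+(n-r)\,U(U^\top\Sigma^{-1}U)^{-1}U^\top\right].
\end{align}
The $o(1)$ is uniform in $p$, $r$, $X$ and $\Sigma$. We assume nothing about the sizes or spacings of the singular values, the orientation of the principal components, or the condition number of $\Sigma$.

\subsubsection{The minimax risk}

The right side of \eqref{eq-intro} cannot be lowered on any open cone of rank $r$ signals (Proposition \ref{prop-local}). Theorem \ref{thm-minimax} gives the minimax risk over all estimators up to a factor $1+o(1)$, for every $p$, $r$ and $\Sigma$. For $p\le n$ it is attained by Algorithm \ref{alg}. For $p>n$ our upper bound is not constructive.

\subsubsection{A transition at $p=n$}

If $p/n\to\gamma>1$ and $r/n\to\rho<1$, then for a suitable $\Sigma$ every estimator violates \eqref{eq-intro} by a constant factor, even after taking traces (Theorem \ref{thm-converse}).

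\subsubsection{Asymptotic theory}

The error of a shrinker depends on how much of each signal direction is lost with the discarded singular vectors. Theorem \ref{thm-key} shows that, in the large-matrix limit for square matrices, the leading term of small-noise perturbation theory is an \emph{upper bound} for this loss at every noise level. This holds whether or not the retained singular values are separated from the discarded ones.

\subsection{Related work}

\subsubsection{Singular value shrinkage}

Optimal shrinkers for fixed rank and white noise are derived in \cite{SN,GD17}, and their worst-case errors are compared in \cite{GD14}. For proportional rank, \cite{DG} computes the minimax risk of soft thresholding. It also gives a lower bound for all estimators, asymptotic to $r(n+p-r)$. The ratio of the two approaches $3$ for square matrices with small $r/n$. The case $\Sigma=I$ of Theorem \ref{thm-minimax} shows that the lower bound is the true value.

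Rotationally invariant estimators for signals of proportional rank are studied in \cite{BABP,TEKMZ}, and \cite{HCMZY} relates their small-noise error to dimension counts. Our shrinker uses the same Hilbert transform as these estimators, with half the coefficient and with a cutoff.

\subsubsection{Heteroscedastic noise}

The analysis of \cite{LR} is extended to weighted losses in \cite{Leeb} and to estimated noise covariances in \cite{GLR}. For particular signal distributions, other weights outperform whitening \cite{HYFB,ZM}, and Bayes risks are computed in \cite{BR,ZM}. All of these works keep the rank fixed. They are consistent with our results, since we do not claim optimality at each individual signal. For fixed rank and fixed singular values, the risk of a shrinker can be read off from \cite[Theorem 3.1]{LR}. The difficulty in \eqref{eq-intro} is to treat all ranks and all spectra at once.

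\subsubsection{Matrix quadratic loss}

Risk comparisons in the positive semidefinite order are studied in \cite{MS}. For $n\ge p+2$, the risk formula for the Efron--Morris estimator \cite{EM,MS}, applied after whitening, gives \eqref{eq-intro} with coefficients $p+1$ and $n-p-1$ in place of $r$ and $n-r$. Theorem \ref{thm-main} replaces the ambient dimension by the rank. Cram\'er--Rao bounds for low-rank matrices appear in \cite{TN}.

\subsection{Outline of the paper}

Section \ref{sec-prelim} sets up the model and reviews free convolution. Section \ref{sec-asy} contains the asymptotic theory. Section \ref{sec-shrink} derives the shrinker and states its guarantee. Section \ref{sec-minimax} treats minimax optimality and the case $p>n$. Section \ref{sec-conc} lists open questions. Proofs are in the appendices.

\section{Preliminaries}
\label{sec-prelim}

\subsection{The observation model}

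We observe
\begin{align}
\label{eq-model}
Y=X+\Sigma^{1/2}G,
\end{align}
where $G\in\R^{p\times n}$ has iid $N(0,1)$ entries and $\Sigma$ is positive definite, with eigenvalues $\sigma_1\ge\dots\ge\sigma_p$. The signal $X$ is deterministic. Its columns lie in an unknown subspace $\U$ of dimension $r$, where $1\le r\le\min(p,n)$. Our upper bounds are uniform in $X$, so they also apply to random signals in $\U$ that are independent of $G$.

We write $Y^{\wh}=\Sigma^{-1/2}Y$ and $X^{\wh}=\Sigma^{-1/2}X$. Let $U$ be an orthonormal basis of $\U$, and let $P$ be the orthogonal projection onto $\Sigma^{-1/2}\U$. If $\U$ were known, generalized least squares would estimate each column of $X$ with error covariance
\begin{align}
\Sigma_\U=U(U^\top\Sigma^{-1}U)^{-1}U^\top=\Sigma^{1/2}P\Sigma^{1/2}.
\end{align}

\begin{rmk}
Model \eqref{eq-model} includes reduced-rank regression with $n$ responses, standard Gaussian errors, and any fixed design $D$ of full column rank. The least squares estimate is a sufficient statistic and has the form \eqref{eq-model} with $\Sigma=(D^\top D)^{-1}$.
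\end{rmk}

\subsection{The estimation problem}

We measure an estimator by its error matrix, which we compare with a benchmark:
\begin{align}
\Risk(\hat X,X)=\E(\hat X-X)(\hat X-X)^\top,\qquad \CR(\U)=r\Sigma+(n-r)\Sigma_\U .
\end{align}
The trace of $\Risk$ is the mean squared Frobenius error.

To identify $\CR(\U)$, suppose $X$ has rank $r$, and let $P'$ project onto its row space. The orthogonal projection of $G$ onto the tangent space at $X^{\wh}$ of the manifold of rank $r$ matrices is $G_T=PG+(I-P)GP'$. It satisfies
\begin{align}
\label{eq-tangent}
\E\, G_TG_T^\top=nP+r(I-P)=\Sigma^{-1/2}\CR(\U)\Sigma^{-1/2}.
\end{align}
Thus $\CR(\U)$ is the Cram\'er--Rao matrix of the rank-constrained model, summed over columns.

\subsection{Review of free convolution}
\label{sec-review}

The following facts are standard; see \cite{Biane}. Let $\Cp$ be the upper half-plane and let $g_\nu(z)=\int(z-x)^{-1}d\nu(x)$ denote the Cauchy transform. In this paper $\nu$ is always a finitely supported, symmetric probability measure on $\R$. For $t\ge0$ and $z\in\Cp$, the equation
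\begin{align}
\label{eq-sub}
\omega+t\,g_\nu(\omega)=z
\end{align}
has exactly one solution $\omega_t(z)\in\Cp$, and it is analytic in $z$. The function $g_\nu(\omega_t(z))$ is the Cauchy transform of the free convolution of $\nu$ with the semicircle law of variance $t$.

For $t=1$ we write $\omega=\omega_1$ and denote this convolution by $\mu$, so that $\omega(z)=z-g_\mu(z)$. For each real $x$ there is a probability measure $\mu_x$, with mean $x$ and variance $1$, such that
\begin{align}
g_{\mu_x}(z)=\frac1{\omega(z)-x}.
\end{align}
It describes how an eigenvector of the signal with eigenvalue $x$ is spread over the spectrum of the noisy matrix.

We mark the case $\nu=\delta_0$ by the superscript $\semi$. Then $\omega^{\semi}+1/\omega^{\semi}=z$, and $\mu^{\semi}$ is the semicircle law on $[-2,2]$. The measure $\mu^{\semi}_x$ is carried by $[-2,2]$, except for an atom of mass $1-x^{-2}$ at $x+1/x$ when $|x|>1$.

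\section{Asymptotic theory}
\label{sec-asy}

Let $I_s=[-s,s]$, with $I_s=\emptyset$ for $s<0$, and define
\begin{align}
\label{eq-B}
B(s,x)=x^2\mu_x(I_s)-\mu(I_s).
\end{align}
The next result is the main new ingredient. The rank of the signal enters through the atom of $\nu$ at zero.

\begin{thm}
\label{thm-key}
If $\mu(I_s)<\nu(\{0\})$, then $B(s,x)\le0$ for every real $x$.
\end{thm}

\begin{rmk}
The inequality is sharp: for $\nu=\delta_0$ and $|x|\ge1$, we have $B(s,x)\to0$ as $s\uparrow2$. When $I_s$ contains an isolated component of the spectrum, overlaps can be computed by residues, as in \cite{Mestre}. Without a gap there is no such formula. We instead follow a quantile of the spectrum as the noise variance $t$ grows, and show that the mass of $\mu_x$ inside the quantile, divided by $t$, decreases.
\end{rmk}

We also need two results of a standard kind. The first is essentially contained in \cite{Biane}.

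\begin{prop}
\label{prop-reg}
On $\Cp$ we have $|g_\mu|\le1$ and $|g_\mu'(z)|\le(\Im z)^{-2/3}$. Hence $g_\mu$ and $\omega$ extend continuously to $\R$, and $|g_\mu(y+i\kappa)-g_\mu(y)|\le3\kappa^{1/3}$. The measure $\mu$ has density $\Im\omega/\pi\le1/\pi$. If $x$ is an atom of $\nu$, then
\begin{align}
\label{eq-dom}
(\Re\omega(y)-x)^2\,d\mu_x(y)\le d\mu(y).
\end{align}
\end{prop}

The second connects $\mu_x$ to finite matrices. Let $G$ be $n$-by-$n$, let $D=\diag(x_1,\dots,x_n)$ with $x_j\ge0$, and put
\begin{align}
\label{eq-H}
A=\begin{pmatrix}0&D\\D&0\end{pmatrix},\qquad
Z=\frac1{\sqrt n}\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad H=A+Z.
\end{align}
Let $\nu$ be the empirical distribution of the eigenvalues $\pm x_j$ of $A$, and let $\hat g(z)=\tr(z-H)^{-1}/(2n)$. The vector $a_j=(e_j,e_j)/\sqrt2$ satisfies $Aa_j=x_ja_j$. Let $\hat\mu_j$ be the spectral measure of $H$ at $a_j$.

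\begin{prop}
\label{prop-rmt}
Fix $\kappa,M>0$. The following hold uniformly in $D$ and $j$ as $n\to\infty$.
\begin{enumerate}
\item $\sup_{\Im z\ge\kappa}\E|\hat g(z)-g_\mu(z)|^2=O(n^{-2})$.
\item Let $\mathcal D$ be the set of functions $\eta$ for which $\eta(y)-y$ is bounded by $M$ and $M$-Lipschitz. Then
\begin{align}
\E\sup_{\eta\in\mathcal D}\left|\int(\eta(y)-x_j)^2\,d(\hat\mu_j-\mu_{x_j})(y)\right|\to0.
\end{align}
\end{enumerate}
\end{prop}

These three results are proved in Appendix \ref{app-asy}.

\section{Spectral shrinkage with whitening}
\label{sec-shrink}

\subsection{Derivation of the shrinker}

Consider first a square matrix in white noise, divided by $\sqrt n$. We extend a shrinker $\eta$ to an odd function. By Proposition \ref{prop-rmt}, its error along a singular direction of the signal with singular value $x$ is approximately $\int(\eta-x)^2d\mu_x$. To match \eqref{eq-tangent}, this must be at most $1$ for every such $x$, and at most $r/n$ for $x=0$.

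Take $\eta=0$ on $I_s$ and $\eta=\Re\omega$ elsewhere. By \eqref{eq-dom},
\begin{align}
\int(\eta-x)^2\,d\mu_x\le x^2\mu_x(I_s)+1-\mu(I_s)=1+B(s,x).
\end{align}
If $\mu(I_s)$ is just below $1-r/n$, then Theorem \ref{thm-key} gives both requirements.

The rank is not needed to choose $s$. Formally, $B(s,x)$ is the integral over $I_s$ of $-\pi^{-1}\Im[\omega^2/(\omega-x)]$, and $\omega$ can be estimated from the observed spectrum. We therefore take the largest cutoff at which the estimate of $\sup_xB(s,x)$ is small.

Finally, the coefficients $n$ and $r$ in \eqref{eq-tangent} do not involve $p$. A matrix with $p<n$ can thus be made square by appending rows of simulated noise, without changing the bound. Algorithm \ref{alg} carries out these steps with a small amount of smoothing.

\begin{algorithm}[ht]
\caption{Rank-adaptive singular value shrinkage with whitening}
\label{alg}
\begin{enumerate}
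\item {\bf Input}: $Y$; $\Sigma$; accuracy $\ep$. Set $m=\max(p,n)$ and $\kappa=\ep^{150}$.
\item {\bf Whiten}: form $Y^{\wh}=\Sigma^{-1/2}Y$. Complete it to an $m$-by-$m$ matrix $\tilde Y$ with independent $N(0,1)$ entries.
\item {\bf Compute} the SVD $\tilde Y/\sqrt m=\sum_jy_j\hat u_j\hat v_j^\top$, and define
\[
\hat\omega(y)=y+i\kappa-\frac1m\sum_{j=1}^m\frac{y+i\kappa}{(y+i\kappa)^2-y_j^2},\qquad
\hat B(s,x)=-\frac1\pi\Im\int_{-s}^s\frac{\hat\omega(y)^2}{\hat\omega(y)-x}\,dy .
\]
\item {\bf Select} the largest $\hat s\in[0,2+\ep^2]$ such that $\sup_{x\in\R}\hat B(\hat s,x)\le4\ep$.
\item {\bf Shrink}: set $\chi(y)=\min\{1,((\hat s-|y|)/\sqrt\kappa-1)_+\}$ and $\eta(y)=(1-\chi(y))\Re\hat\omega(y)$. Let $\hat X^{\wh}$ be the upper left $p$-by-$n$ block of $\sqrt m\sum_j\eta(y_j)\hat u_j\hat v_j^\top$.
\item {\bf Output}: $\hat X=\Sigma^{1/2}\hat X^{\wh}$.
\end{enumerate}
\end{algorithm}

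The cutoff $\hat s$ exists because $\sup_x\hat B(s,x)$ is continuous in $s$ and vanishes at $s=0$.

\subsection{The error matrix}

\begin{thm}
\label{thm-main}
There is an absolute constant $\ep_0>0$, and for each $\ep\in(0,\ep_0]$ an integer $n_0(\ep)$, with the following property. Suppose $m=\max(p,n)\ge n_0(\ep)$. For every positive definite $\Sigma$, every subspace $\U$ of dimension $1\le r\le\min(p,n)$, and every $X$ with columns in $\U$, the output of Algorithm \ref{alg} satisfies
\begin{align}
\Risk(\hat X,X)\preceq(1+5\ep)\left[r\Sigma+(m-r)\Sigma_\U\right].
\end{align}
In particular, if $p\le n$, then $\Risk(\hat X,X)\preceq(1+5\ep)\,\CR(\U)$.
\end{thm}

The proof is in Appendix \ref{app-main}. Letting $\ep\to0$ slowly with $n$ gives \eqref{eq-intro}.

\begin{rmk}
Averaging $\hat X$ over the simulated entries can only decrease $\Risk$, by Jensen's inequality. The averaged map $Y^{\wh}\mapsto\hat X^{\wh}$ commutes with left and right orthogonal transformations, so it almost surely keeps the singular vectors of $Y^{\wh}$. Theorem \ref{thm-main} therefore also holds for a deterministic singular value shrinker with whitening.
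\end{rmk}

\begin{rmk}
The choice of shrinker matters. Let $p=n$ and $r=1$, and let the normalized signal have singular value $x>1$. A shrinker that removes the bulk and sends the outlier to $\eta$ has limiting error $1+(1-x^{-2})(\eta-x)^2$ along the signal direction. Only $\eta=x$, the population shrinker of \cite{LR}, meets the bound. The truncated SVD has $\eta=x+1/x$, and the shrinker that is optimal for Frobenius loss in white noise has $\eta=x-1/x$. Both give $5/4$ at $x^2=2$.
\end{rmk}

\subsection{Principal components}

Let $\Pi$ be the orthogonal projection onto $\U$. Since $(I-\Pi)X=0$ and $(I-\Pi)\Sigma_\U=0$, taking the trace of Theorem \ref{thm-main} against $I-\Pi$ gives a bound for every aspect ratio.

\begin{cor}
Under the assumptions of Theorem \ref{thm-main}, let $\hat d_k$ be the singular values of $\hat X$, and let $\theta_k$ be the angle between its $k$th left singular vector and $\U$. Then
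\begin{align}
\E\sum_k\hat d_k^{\,2}\sin^2\theta_k\le(1+5\ep)\,r\,\tr((I-\Pi)\Sigma).
\end{align}
\end{cor}

\section{Minimax optimality}
\label{sec-minimax}

All results of this section are proved in Appendix \ref{app-minimax}.

\subsection{The minimax risk}

The classical local asymptotic minimax argument shows that $\CR(\U)$ cannot be improved, for any choice of weights in the loss.

\begin{prop}
\label{prop-local}
Fix $p$, $n$ and a matrix $\Lambda\succeq0$. Let $X_0$ have rank $r$ and column space $\U$, and let $\mathcal N$ be a neighborhood of $X_0$ among the matrices of rank $r$. Every estimator satisfies
\begin{align}
\liminf_{b\to\infty}\ \sup_{X\in b\mathcal N}\tr(\Lambda\Risk(\hat X,X))\ge\tr(\Lambda\CR(\U)).
\end{align}
\end{prop}

So for $p\le n$, Algorithm \ref{alg} is within a factor $1+5\ep$ of minimax on every open cone of rank $r$ signals, simultaneously for all $\Lambda$. For the class of all such signals we can evaluate the risk at every aspect ratio.

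\begin{thm}
\label{thm-minimax}
Let $\ep\le\ep_0$ and $n\ge n_0(\ep)$. For every $p$, every $1\le r\le\min(p,n)$ and every positive definite $\Sigma$,
\begin{align}
\label{eq-minimax}
V\le\inf_{\hat X}\sup_{\rank X\le r}\E\|\hat X-X\|_\Fr^2\le(1+5\ep)V,\qquad
V=n\sum_{k\le r}\sigma_k+r\sum_{k>r}\sigma_k .
\end{align}
If $p\le n$, Algorithm \ref{alg} attains the upper bound.

Suppose instead that the noise is $\Sigma^{1/2}G\Omega^{1/2}$, where $\Omega$ is known and has eigenvalues $\tau_1\ge\dots\ge\tau_n>0$. If $r\ge n_0(\ep)$, then \eqref{eq-minimax} holds with $V=\sum_{\min(k,l)\le r}\sigma_k\tau_l$.
\end{thm}

\subsection{More variables than observations}

The worst-case formula \eqref{eq-minimax} holds for $p>n$. The signal-by-signal bound does not, and the failure is not specific to whitening.

\begin{thm}
\label{thm-converse}
Suppose $p/n\to\gamma\in(1,\infty)$ and $r/n\to\rho\in[0,1)$, with $r\ge1$. There are constants $c>0$ and $K\ge1$, depending on $\gamma$ and $\rho$, such that the following holds for $\Sigma=\diag(Kr,1,\dots,1)$ and all large $n$. For every estimator there is a matrix $X$ of rank $r$, with column space $\U$, for which
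\begin{align}
\E\|\hat X-X\|_\Fr^2\ge(1+c)\tr\CR(\U).
\end{align}
\end{thm}

The reason is that a whitened component with squared singular value below $\sqrt{(n-r)(p-r)}$ can be undetectable. The benchmark allows such a component an error of only $n-r$.

\section{Conclusions and future work}
\label{sec-conc}

For Gaussian noise of known covariance and $p\le n$, shrinkage with whitening asymptotically meets the Cram\'er--Rao benchmark at every signal and every rank, and is asymptotically minimax among all estimators. The minimax formula extends to $p>n$, while the signal-by-signal guarantee does not.

Several questions are left open. The smoothing parameter in Algorithm \ref{alg} was chosen to keep the proof short, and we have not shown that the method performs well at practical sizes. We do not know whether the factor $1+5\ep$ can be removed in finite samples. For $p>n$, we have no efficient estimator attaining \eqref{eq-minimax} for general $\Sigma$. In that regime we conjecture that the coefficient $p-r$ in Theorem \ref{thm-main} can be lowered to $\sqrt{(n-r)(p-r)}$ by a different shrinker.

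\appendix

\section{Proofs from Section \ref{sec-asy}}
\label{app-asy}

Taking imaginary parts in \eqref{eq-sub} gives, for $z\in\Cp$,
\begin{align}
\label{eq-stab}
t\,|g_\nu'(\omega_t(z))|\le t\int\frac{d\nu(x)}{|\omega_t(z)-x|^2}=1-\frac{\Im z}{\Im\omega_t(z)}<1 .
\end{align}
By the implicit function theorem, $\omega_t(z)$ is jointly smooth in $t\ge0$ and $z\in\Cp$. Its derivative $\omega_t'=1/(1+tg_\nu'(\omega_t))$ has positive real part.

\subsection{Proof of Proposition \ref{prop-reg}}

The bound $|g_\mu|\le1$ follows from \eqref{eq-stab} and the Cauchy--Schwarz inequality. Let $v=\Im\omega$. By \eqref{eq-stab} and Jensen's inequality,
\[
\Re(1+g_\nu'(\omega))\ge\int\left(\frac1{|\omega-x|^2}-\Re\frac1{(\omega-x)^2}\right)d\nu
=2v^2\int\frac{d\nu}{|\omega-x|^4}\ge2(\Im g_\mu)^2 .
\]
Since $g_\mu'=g_\nu'(\omega)/(1+g_\nu'(\omega))$, we get $|g_\mu'|\le(\Im g_\mu)^{-2}$. Every Cauchy transform also satisfies $|g_\mu'|\le|\Im g_\mu|/\Im z$. Together these give $|g_\mu'|^3\le(\Im z)^{-2}$. Integration along vertical lines gives the continuous extension and the bound $3\kappa^{1/3}$. Stieltjes inversion gives the density of $\mu$.

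If $x$ is an atom of $\nu$, then $|\omega-x|^2\ge\nu(\{x\})$ by \eqref{eq-stab}. So $1/(\omega-x)$ also extends continuously to $\R$, and $\mu_x$ has density $\Im\omega/(\pi|\omega-x|^2)$. This implies \eqref{eq-dom}. \qed

\subsection{Proof of Theorem \ref{thm-key}}

We may assume $s\ge0$ and $x\ne0$. Fix $\alpha$ with $\mu(I_s)<\alpha<\nu(\{0\})$. Since $\mu$ has a density, there is $s'>s$ with $\mu(I_{s'})<\alpha$.

We first regularize. Fix $\zeta>0$, and for $0\le t\le1$ and $\Im z\ge0$ put
\[
g(t,z)=g_\nu(\omega_t(z+i\zeta)),\qquad w(t,z)=z-tg(t,z)=\omega_t(z+i\zeta)-i\zeta .
\]
Both functions are smooth. Differentiating \eqref{eq-sub} gives
\begin{align}
\label{eq-burgers}
\partial_tg=-g\,\partial_zg,\qquad\partial_tw=-g\,\partial_zw .
\end{align}
For real $y$, the function $-\Im g(t,y)/\pi$ is a strictly positive probability density, and $\Im w=-t\Im g>0$ when $t>0$. Symmetry of $\nu$ gives $g(t,-y)=-\overline{g(t,y)}$ and $w(t,-y)=-\overline{w(t,y)}$. Moreover, $\Re w$ is increasing in $y$.

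Define the smooth function $q(t)>0$ by
\[
-\frac1\pi\Im\int_{-q(t)}^{q(t)}g(t,y)\,dy=\alpha .
\]
Differentiating and using \eqref{eq-burgers} gives $2q'\Im g(t,q)=\Im(g(t,q)^2)$. So each endpoint $y=\pm q(t)$ moves with velocity $\Re g(t,y)$.

For $t>0$ let $f=1/(w-x)$ and
\[
L(t)=-\frac1\pi\Im\int_{-q(t)}^{q(t)}f(t,y)\,dy .
\]
We have $\partial_tf=-g\,\partial_yf$. Differentiating $L$ and integrating by parts,
\[
L'(t)=-\frac1\pi\Im\left\{\Big[(\Re g-g)f\Big]_{-q}^{q}+\int_{-q}^qf\,\partial_yg\,dy\right\}.
\]
Now $t(\Re g-g)=i\Im w$ and $t\,\partial_yg=1-\partial_yw$. Let $\theta(y)=\arg(w(t,y)-x)\in(0,\pi)$. Then
\[
\Im(if\Im w)=\sin\theta\cos\theta,\qquad\Im\int_{-q}^qf\,\partial_yw\,dy=\big[\theta\big]_{-q}^q .
\]
With $S(\theta)=(\theta-\sin\theta\cos\theta)/\pi$, we obtain the identity
\begin{align}
\label{eq-monotone}
L(t)-tL'(t)=S(\theta(-q))-S(\theta(q)).
\end{align}
The points $w(t,\pm q)$ have the same imaginary part, and $w(t,-q)$ lies to the left of $w(t,q)$. Hence $\theta(-q)\ge\theta(q)$. Since $S'=2\sin^2\theta/\pi\ge0$, the right side of \eqref{eq-monotone} is nonnegative. Therefore $L(t)/t$ is nonincreasing on $(0,1]$.

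At $t=0$, the density $-\Im g/\pi$ is that of $\nu$ convolved with a Cauchy law of scale $\zeta$. Because $\alpha<\nu(\{0\})$, we have $q(0)\to0$ as $\zeta\to0$. Once $q(0)<|x|$,
\[
L(1)\le\lim_{t\downarrow0}\frac{L(t)}t
=\lim_{t\downarrow0}\int_{-q(t)}^{q(t)}\frac{-\Im g(t,y)}{\pi|w(t,y)-x|^2}\,dy
\le\frac{\alpha}{(|x|-q(0))^2}.
\]

Finally let $\zeta\to0$. The functions $g(1,\cdot)$ and $f(1,\cdot)$ are Cauchy transforms of probability measures with continuous densities. They converge pointwise on $\Cp$ to $g_\mu$ and $g_{\mu_x}$, so the measures converge weakly to $\mu$ and $\mu_x$. In particular $q(1)>s'$ for small $\zeta$, and
\[
\mu_x(I_s)\le\mu_x((-s',s'))\le\liminf_{\zeta\to0}L(1)\le\alpha/x^2 .
\]
Letting $\alpha\downarrow\mu(I_s)$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop-rmt}}

We follow the usual Gaussian argument \cite{PS}, checking that no bound on $D$ is needed. Let $\Im z\ge\kappa$ and $Q=(z-H)^{-1}$. Implied constants depend only on $\kappa$. The Gaussian Poincar\'e inequality gives
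\[
\operatorname{Var}\hat g(z)=O(n^{-2}),\qquad\operatorname{Var}(a_j^\top Qa_j)=O(n^{-1}).
\]
Gaussian integration by parts gives $\E ZQ=\E\,\mathcal S(Q)Q$, where, in $n$-by-$n$ blocks,
\[
\mathcal S(Q)=\frac1n\begin{pmatrix}(\tr Q_{22})I&Q_{21}^\top\\Q_{12}^\top&(\tr Q_{11})I\end{pmatrix}.
\]
Since $G$ is square, $\tr Q_{11}=\tr Q_{22}=n\hat g$. Put $\tilde\omega=z-\E\hat g(z)$, so that $\Im\tilde\omega\ge\kappa$. From $(z-A)Q=I+ZQ$ we obtain
\[
\|\E Q-(\tilde\omega-A)^{-1}\|=O(n^{-1}).
\]
Taking normalized traces, $\tilde\omega+g_\nu(\tilde\omega)=\tilde z$ with $\tilde z=z+O(n^{-1})$. By uniqueness in \eqref{eq-sub} and Proposition \ref{prop-reg}, $\tilde\omega=\omega(\tilde z)=\omega(z)+O(n^{-1})$. This proves part 1. It also gives
\begin{align}
\label{eq-iso}
\E|g_{\hat\mu_j}(z)-g_{\mu_{x_j}}(z)|^2=O(n^{-1}).
\end{align}

For part 2, write $x=x_j$ and $\delta=\eta-y$. Then $(\eta-x)^2=(y-x)^2+\psi$, where $\psi=2(y-x)\delta+\delta^2$. We have $\int(y-x)^2d\mu_x=1$, while $\int(y-x)^2d\hat\mu_j=\|Za_j\|^2$ has mean $1$ and tends to $1$ in $L^1$. It remains to treat $\psi$.

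Multiply $\psi$ by a Lipschitz cutoff that equals $1$ for $|y-x|\le T$ and $0$ for $|y-x|\ge2T$. By the second moment bounds, this changes the expected supremum by $O_M(1/T)$. The truncated functions $\psi_T$ are uniformly bounded and uniformly Lipschitz. So convolving them with a Cauchy density of scale $\zeta$ changes them by $o(1)$ in the supremum norm as $\zeta\to0$. After convolution, the integral against $\hat\mu_j-\mu_x$ is at most
\[
\|\psi_T\|_\infty\int_{|y-x|\le2T}|g_{\hat\mu_j}-g_{\mu_x}|(y+i\zeta)\,dy
\]
in absolute value. By \eqref{eq-iso}, the expectation of this integral tends to zero. Now let $n\to\infty$, then $\zeta\to0$, then $T\to\infty$. \qed

\section{Proof of Theorem \ref{thm-main}}
\label{app-main}

In this appendix $C$ and $c$ are positive absolute constants, and $\ep$ is smaller than an absolute constant. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $\ep$ fixed, and are uniform in $r$ and the signal.

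\subsection{Reduction to a square diagonal signal}

Conjugating by $\Sigma^{1/2}$ reduces the claim to $\Sigma=I$. The completed matrix $\tilde Y$ follows the same model, with $X$ padded by zeros. Deleting rows passes to a principal submatrix of $\Risk$, and deleting columns decreases $\Risk$. So we may assume $p=n=m$. By orthogonal equivariance, we may also assume $\U=\operatorname{span}\{e_1,\dots,e_r\}$ and $X=\sqrt n\diag(x_1,\dots,x_n)$, with $x_j\ge0$ and $x_j=0$ for $j>r$.

Changing the signs of row $j$ and column $j$ together fixes $X$. Hence $\Risk$ is diagonal, and we write $\Risk=n\diag(R_1,\dots,R_n)$. With $\rho=r/n$, we must prove
\begin{align}
\label{eq-goal}
R_j\le1+5\ep\quad(j\le r),\qquad R_j\le(1+5\ep)\rho\quad(j>r).
\end{align}

We use the notation \eqref{eq-H}, for which $\nu(\{0\})\ge1-\rho$. The function $\eta$ is odd, so $\eta(H)$ has zero diagonal blocks and off-diagonal blocks $\hat X/\sqrt n$ and $\hat X^\top/\sqrt n$. By symmetry under transposition, row $j$ and column $j$ have the same expected error. Therefore
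\begin{align}
\label{eq-Rj}
R_j=\E\|(\eta(H)-A)a_j\|^2=\E\int(\eta(y)-x_j)^2\,d\hat\mu_j(y).
\end{align}
The function $\eta(y)-y=-\chi(y)y-(1-\chi(y))\Re\hat g(y+i\kappa)$ is bounded and Lipschitz, with a deterministic constant $M=M(\ep)$.

\subsection{Two deterministic lemmas}

For $0<h\le1$ and $0\le s\le3$, define
\[
B_h(s,x)=-\frac1\pi\Im\int_{-s}^s\frac{\omega(y+ih)^2}{\omega(y+ih)-x}\,dy .
\]
The derivative of $w\mapsto w^2/(w-x)$ is $1-x^2/(w-x)^2$, and $|x|\le|w-x|+|w|$. So, uniformly in $x\in\R$,
\begin{align}
\label{eq-lip}
w\mapsto\frac{w^2}{w-x}\quad\text{is $Ch^{-2}$-Lipschitz on }\{|w|\le6,\ \Im w\ge h\}.
\end{align}

\begin{lem}
\label{lem-smooth}
For all $x$, we have $B(s-\sqrt h,x)-C\sqrt h\le B_h(s,x)\le B(s+\sqrt h,x)+C\sqrt h$.
\end{lem}

\begin{proof}
Let $\phi$ be the indicator of $I_s$ convolved with the Cauchy density of scale $h$. Since $w^2/(w-x)=x^2/(w-x)+w+x$,
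\[
B_h(s,x)=x^2\int\phi\,d\mu_x-\int\phi\,d\mu-\frac{2sh}\pi .
\]
The tails of the Cauchy law give
\[
\mathbf 1_{I_{s-\sqrt h}}(y)-\frac{C\sqrt h}{1+y^2}\le\phi(y)\le\mathbf 1_{I_{s+\sqrt h}}(y)+\frac{C\sqrt h}{1+y^2}.
\]
From $x^2\le2y^2+2(y-x)^2$ we get
\begin{align}
\label{eq-four}
x^2\int\frac{d\mu_x(y)}{1+y^2}\le4 .
\end{align}
The claim follows because $\mu$ has density at most $1/\pi$.
\end{proof}

\begin{lem}
\label{lem-small}
Suppose $\rho\le\ep^{40}$. Then $|\omega(y)-\omega^{\semi}(y)|\le C\ep^2$ for all real $y$, and
\[
B(2+\ep^2+\sqrt\kappa,\,x)\le3\ep+C\ep^3\quad\text{for all }x .
\]
\end{lem}

\begin{proof}
Let $h=\ep^6$ and $\Im z=h$. By \eqref{eq-stab}, $|\omega|^2\ge1-\rho$. By \eqref{eq-stab} and Cauchy--Schwarz, the nonzero atoms of $\nu$ contribute at most $\sqrt\rho$ to $g_\nu(\omega)$. Thus $\tilde z=\omega+1/\omega$ satisfies $|\tilde z-z|\le2\sqrt\rho\le2\ep^{20}$. By uniqueness in \eqref{eq-sub}, $\omega(z)=\omega^{\semi}(\tilde z)$. Proposition \ref{prop-reg} then gives $|\omega(z)-\omega^{\semi}(z)|\le C\ep^{16}$. Moving to the real axis costs $Ch^{1/3}$, which proves the first claim.

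By \eqref{eq-lip}, $|B_h-B_h^{\semi}|\le C\ep^4$. Apply Lemma \ref{lem-smooth} once to $\nu$ and once to $\delta_0$. This gives
\[
B(2+\ep^2+\sqrt\kappa,\,x)\le B^{\semi}(s,x)+C\ep^3,\qquad s=2+\ep^2+\sqrt\kappa+2\ep^3\le2+2\ep^2 .
\]
By Section \ref{sec-review}, $B^{\semi}(s,x)\le0$ unless $|x|>1$ and $|x|+1/|x|\le s$. In that case $(|x|-1)^2\le2\ep^2|x|$, and $B^{\semi}(s,x)=x^2-1\le3\ep$.
\end{proof}

\subsection{The cutoff}

Let $\mathcal E$ be the event that $|\hat g-g_\mu|(y+i\kappa)\le\kappa^3$ for all $|y|\le\kappa^{-2}$. Both functions are $\kappa^{-2}$-Lipschitz in $y$. A finite net, Chebyshev's inequality and Proposition \ref{prop-rmt} give $\mathbb P(\mathcal E^c)=O(n^{-2})$.

\begin{lem}
\label{lem-cut}
On $\mathcal E$ the following hold.
\begin{enumerate}
\item $B(\hat s-\sqrt\kappa,x)\le4\ep+C\sqrt\kappa$ for all $x$.
\item $\mu(I_{\hat s-\sqrt\kappa})\ge1-\rho-C\sqrt\kappa$.
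\item If $\rho\le\ep^{40}$, then $\hat s=2+\ep^2$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq-lip}, $|\hat B-B_\kappa|\le C\kappa$ on $\mathcal E$. Lemma \ref{lem-smooth} therefore gives, for $0\le s\le3$,
\begin{align}
\label{eq-sandwich}
B(s-\sqrt\kappa,x)-C\sqrt\kappa\le\hat B(s,x)\le B(s+\sqrt\kappa,x)+C\sqrt\kappa .
\end{align}
Part 1 follows from the left inequality. Part 3 follows from the right inequality and Lemma \ref{lem-small}.

For part 2, we first note that $\mu(I_2)\ge1-\rho$. Indeed, by Weyl's inequality at most a fraction $\rho$ of the eigenvalues of $H$ exceed $\|Z\|$ in modulus. Replace $D$ by $D\otimes I_k$, which does not change $\nu$, and let $k\to\infty$. Then $\|Z\|\to2$, and the eigenvalue distribution of $H$ tends to $\mu$ by Proposition \ref{prop-rmt}.

So $s_*=\min\{s\ge0:\mu(I_s)\ge1-\rho\}$ is at most $2$. If $0\le s<s_*-\sqrt\kappa$, then $\mu(I_{s+\sqrt\kappa})<\nu(\{0\})$. Theorem \ref{thm-key} and \eqref{eq-sandwich} then give $\sup_x\hat B(s,x)\le C\sqrt\kappa\le4\ep$. Hence $\hat s\ge s_*-\sqrt\kappa$, and part 2 follows from the bound on the density of $\mu$.
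\end{proof}

\subsection{The error in each direction}

Let $x=x_j$, which is an atom of $\nu$. By \eqref{eq-Rj} and part 2 of Proposition \ref{prop-rmt},
\[
R_j=\E\int(\eta-x)^2\,d\mu_x+o(1).
\]
Convexity gives $(\eta-x)^2\le\chi x^2+(1-\chi)(\Re\hat\omega-x)^2$. Put $e(y)=\Re\hat\omega(y)-\Re\omega(y)$. Since $\mu_x$ is deterministic, Propositions \ref{prop-reg} and \ref{prop-rmt} give $\E\int e^2d\mu_x\le C\kappa^{2/3}+o(1)$. By \eqref{eq-dom} and Cauchy--Schwarz,
\[
R_j\le\E\left[x^2\int\chi\,d\mu_x+\int(1-\chi)\,d\mu\right]+C\kappa^{1/3}+o(1).
\]
The function $\chi$ lies between the indicators of $I_{\hat s-2\sqrt\kappa}$ and $I_{\hat s-\sqrt\kappa}$. Since $\kappa^{1/3}=\ep^{50}$, we conclude that
\begin{align}
R_j\le1+\E\,B(\hat s-\sqrt\kappa,x_j)+C\ep^{50}+o(1).
\end{align}
By \eqref{eq-four}, $B(s,x)$ is bounded for $s\le3$, so the event $\mathcal E^c$ contributes $o(1)$.

Part 1 of Lemma \ref{lem-cut} now gives $R_j\le1+5\ep$ for all $j$ and large $n$. For $j>r$ we have $x_j=0$, and part 2 gives $R_j\le\rho+C\ep^{50}+o(1)$. This proves \eqref{eq-goal} when $\rho\ge\ep^{40}$.

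\subsection{Noise directions when the rank is small}

It remains to treat $j>r$ when $\rho\le\ep^{40}$, where the additive error above is too large. Split $\R^{2n}$ into the $2r$ coordinates belonging to the first $r$ rows and columns, and the other $2(n-r)$ coordinates. Let $Z_{ab}$ denote the blocks of $Z$ in this splitting, and let $\Pi_0$ project onto the second group. Then $A\Pi_0=0$. By symmetry, for $j>r$,
\begin{align}
\label{eq-null}
R_j=\frac{\E\|\eta(H)\Pi_0\|_\Fr^2}{2(n-r)}.
\end{align}

Let $\mathcal F$ be the event that $\|Z\|\le2+\ep^2/4$ and, for all $|y|\ge2+\ep^2/2$,
\begin{align}
\label{eq-F}
\|Z_{12}(y-Z_{22})^{-2}Z_{21}\|\le(1+\ep)\int\frac{d\mu^{\semi}(u)}{(y-u)^2}=\frac{1+\ep}{\omega^{\semi}(y)^2-1}.
\end{align}
We claim that $\mathbb P(\mathcal F^c)$ is exponentially small in $n$. We use standard Gaussian concentration bounds \cite{Ver}, which directly give the bound on $\|Z\|$.

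On $|u|\le2+\ep^2/4$, the functions $f_y(u)=y^2/(y-u)^2$ take values in $[1/4,C\ep^{-4}]$ and are $C\ep^{-6}$-Lipschitz. They form a totally bounded family in the supremum norm. So it suffices to prove, for finitely many of them, that
\begin{align}
\label{eq-net}
\left\|Z_{12}f(Z_{22})Z_{21}-\Big(\int f\,d\mu^{\semi}\Big)I\right\|\le\ep/8 .
\end{align}
Condition on $Z_{22}$, with $\|Z_{22}\|\le2+\ep^2/4$. For a unit vector $\alpha=(\alpha_1,\alpha_2)\in\R^{2r}$, the vector $Z_{21}\alpha$ is Gaussian with covariance $n^{-1}\diag(\|\alpha_2\|^2I,\|\alpha_1\|^2I)$. The two diagonal blocks of $f(Z_{22})$ have equal traces. Hence $\alpha^\top Z_{12}f(Z_{22})Z_{21}\alpha$ has mean $\tr f(Z_{22})/(2n)$. By Bernstein's inequality, it deviates from its mean by more than $\ep/32$ with probability at most $2\exp(-c\ep^{10}n)$. A $1/4$-net of the unit sphere has at most $9^{2r}$ points, and $r\le\ep^{40}n$, so the union bound is still exponentially small. Passing from the net to the operator norm costs a factor $2$. Finally, by the quarter-circle law and concentration of Lipschitz spectral statistics, $\tr f(Z_{22})/(2n)$ is within $C\rho\ep^{-6}+\ep/32$ of $\int f\,d\mu^{\semi}$, except with exponentially small probability. This proves \eqref{eq-net} and the claim.

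Now work on $\mathcal E\cap\mathcal F$. By part 3 of Lemma \ref{lem-cut}, $\eta(y)=0$ for $|y|\le2+\ep^2/2$. At most $2r$ eigenvalues of $H$ lie outside this interval. Let $y$ be one of them, with unit eigenvector $(\alpha,\beta)$. Then $\beta=(y-Z_{22})^{-1}Z_{21}\alpha$, so \eqref{eq-F} gives
\[
(\omega^{\semi}(y)^2-1)\|\beta\|^2\le(1+\ep)(1-\|\beta\|^2),
\qquad\text{and hence}\qquad\omega^{\semi}(y)^2\|\beta\|^2\le1+\ep .
\]
We also have $|\eta(y)|\le(1+\ep)|\omega^{\semi}(y)|$. For $|y|\le\kappa^{-2}$ this follows from the definition of $\mathcal E$, Proposition \ref{prop-reg}, Lemma \ref{lem-small} and $|\omega^{\semi}|\ge1$. For larger $|y|$ it follows from $|\hat g(y+i\kappa)|\le1/\kappa$ and $|\omega^{\semi}(y)|\ge|y|-1$. Summing over these eigenvalues,
\[
\|\eta(H)\Pi_0\|_\Fr^2\le2r(1+\ep)^3 .
\]

Outside $\mathcal E\cap\mathcal F$ we use $\|\eta(H)\Pi_0\|\le\|Z\|+M$, which holds because $H\Pi_0=Z\Pi_0$. This event contributes $O(n^{-2})=o(\rho)$ to \eqref{eq-null}. Thus
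\[
R_j\le\frac{(1+\ep)^3\rho}{1-\rho}+o(\rho)\le(1+5\ep)\rho
\]
for large $n$, which completes the proof of \eqref{eq-goal}. \qed

\section{Proofs from Section \ref{sec-minimax}}
\label{app-minimax}

By convexity of the loss, we need only consider nonrandomized estimators. We use the following standard form of the minimax theorem.

\begin{lem}
\label{lem-minimax}
Suppose we observe $\theta+N(0,I)$, where $\theta$ lies in a set $\Theta$ containing $0$. For the loss $\|J(\hat\theta-\theta)\|^2$, with $J$ a linear map, the minimax risk equals the supremum $V_*$ of the Bayes risks of finitely supported priors on $\Theta$.
\end{lem}

\begin{proof}
The minimax risk is at least $V_*$. Fix $\delta>0$. Let $F_\theta$ be the set of estimators of $J\theta$ with risk at most $V_*+\delta$ at both $\theta$ and $0$. In $L^2$ of the standard Gaussian measure, $F_\theta$ is convex and bounded, and it is closed by Fatou's lemma. So it is weakly compact. By the minimax theorem for finite parameter sets, any finitely many of the $F_\theta$ intersect. Hence all of them do.
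\end{proof}

\subsection{Proof of Proposition \ref{prop-local}}

We work in whitened coordinates, with any loss $\|J(\hat X^{\wh}-X^{\wh})\|_\Fr^2$. Let $T$ be the tangent space at $X_0^{\wh}$. In the linear model $\Delta+G$ with $\Delta\in T$, the minimax risk is $\E\|JG_T\|_\Fr^2$. By Lemma \ref{lem-minimax}, some prior on finitely many points $\Delta_k\in T$ has Bayes risk within $\delta$ of this value.

The rank $r$ matrices form a smooth cone. So as $b\to\infty$ there are points $bX_0^{\wh}+\Delta_k+O(1/b)$ in $b\,\Sigma^{-1/2}\mathcal N$. The Bayes risk of a finitely supported prior is invariant under translation and continuous in the support points. The limit inferior of the maximal risk is therefore at least $\E\|JG_T\|_\Fr^2-\delta$. Take $J$ to be left multiplication by $\Lambda^{1/2}\Sigma^{1/2}$ and use \eqref{eq-tangent}. \qed

\subsection{Proof of Theorem \ref{thm-minimax}}

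We treat both statements together, the first being the case $\Omega=I$. Rotate so that $\Sigma$ and $\Omega$ are diagonal, and whiten on both sides, which preserves rank. If $E$ is the whitened error, the loss is $\sum_{k,l}\sigma_k\tau_lE_{kl}^2$.

For the lower bound, apply the preceding proof at a rank $r$ matrix supported on the upper left $r$-by-$r$ block. Its tangent space consists of the matrices supported on $\{\min(k,l)\le r\}$. This gives the value $V$.

For the upper bound, let $E_{[k,l]}$ be the upper left $k$-by-$l$ block of $E$, and set $\sigma_{p+1}=\tau_{n+1}=0$. Then
\begin{align}
\label{eq-layer}
\sum_{k,l}\sigma_k\tau_lE_{kl}^2=\sum_{k,l}(\sigma_k-\sigma_{k+1})(\tau_l-\tau_{l+1})\|E_{[k,l]}\|_\Fr^2 .
\end{align}
Let $d_{kl}$ be the number of pairs $(i,j)$ with $i\le k$, $j\le l$ and $\min(i,j)\le r$. We claim that each block with a nonzero coefficient in \eqref{eq-layer} has an estimator with maximal risk at most $(1+5\ep)d_{kl}$.

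If $\min(k,l)\le r$, the data themselves have risk $kl=d_{kl}$. Otherwise $\max(k,l)\ge n_0(\ep)$: either $\Omega=I$ and only $l=n$ occurs, or $r\ge n_0(\ep)$. Apply Theorem \ref{thm-main} to the block or to its transpose, whichever has no more rows than columns. Taking the trace gives $(1+5\ep)r(k+l-r)=(1+5\ep)d_{kl}$.

Now fix a finitely supported prior. The posterior mean minimizes the Bayes risk of every block at once. By \eqref{eq-layer}, its Bayes risk is at most
\[
(1+5\ep)\sum_{k,l}(\sigma_k-\sigma_{k+1})(\tau_l-\tau_{l+1})\,d_{kl}=(1+5\ep)V .
\]
Lemma \ref{lem-minimax} gives the upper bound.

Finally, $\tr\Sigma_\U=\tr(\Sigma P)\le\sigma_1+\dots+\sigma_r$. So $\tr\CR(\U)\le V$ when $\Omega=I$, and the claim about Algorithm \ref{alg} follows from Theorem \ref{thm-main}. \qed

\subsection{Proof of Theorem \ref{thm-converse}}

Let $n'=n-r+1$ and $p'=p-r$, so that $n'/p'\to(1-\rho)/(\gamma-\rho)<1$. Fix $\ell>1$ and $\theta<1$ such that $\ell^2n'/p'\le\theta$ for large $n$. Fix $t>0$ small enough that
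\[
c_1=1-\frac{4t}{1-\theta}-\frac1\ell>0 .
\]
Let $u\in\{\pm1\}^{p'}$ and $v\in\{\pm1\}^{n'}$ be uniform. Let $a\in\R^{r-1}$ have a finitely supported prior whose Bayes risk in standard Gaussian noise is at least $r-2$. Take $u$, $v$, $a$ independent, and set
\[
X^{\wh}=\begin{pmatrix}a^\top&\sqrt t\,v^\top\\ bI_{r-1}&0\\0&\sqrt{\ell/p'}\,uv^\top\end{pmatrix}.
\]
This matrix has rank $r$. As $b\to\infty$, the projection $P$ onto its column space satisfies $P_{11}\to t/(t+\ell)$. Fix $b$ so that $P_{11}\le t/\ell$ on the support of the prior. On this support,
\begin{align}
\label{eq-CRup}
\tr\CR(\U)\le Kr\,(r+n't/\ell)+r(p+n).
\end{align}

We next bound how well $v$ can be estimated, by a second moment argument as in \cite{BMVVX}. The relevant data are the noisy observations of $\sqrt t\,v$ and $\sqrt{\ell/p'}\,uv^\top$. Let $F(t)\ge0$ be the Kullback--Leibler divergence of their law from pure noise. Let $(u',v')$ be an independent copy of $(u,v)$, let $S=\langle v,v'\rangle$, and let $\xi\sim N(0,1)$. Bounding $F$ by the logarithm of the second moment of the likelihood ratio, and using $\cosh x\le e^{x^2/2}$ twice,
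\begin{align*}
e^{F(t)}&\le\E\exp\left(tS+\frac\ell{p'}\langle u,u'\rangle S\right)
\le\E\exp\left(tS+\frac{\ell^2S^2}{2p'}\right)\\
&\le\E\exp\left(\frac{n'}2\Big(t+\frac{\ell\xi}{\sqrt{p'}}\Big)^2\right)
\le\frac1{\sqrt{1-\theta}}\exp\left(\frac{n't^2}{2(1-\theta)}\right).
\end{align*}
This holds for every $t\ge0$.

Let $q(t)$ be the expected squared norm of the posterior mean of $v$. The mutual information between $(u,v)$ and the data is $(t+\ell)n'/2-F(t)$. By the I-MMSE identity \cite{GSV}, its derivative in $t$ is half the Bayes risk for $v$, namely $(n'-q(t))/2$. So $F'=q/2$. Since $q$ is nondecreasing,
\[
t\,q(t)\le2F(2t)\le\frac{4n't^2}{1-\theta}+O(1).
\]

The data on $a$ are independent of the data on $(u,v)$. So the Bayes risk for the first row of $X^{\wh}$ is at least
\[
r-2+t(n'-q(t))\ge r+n't/\ell+c_1tn'-O(1).
\]
The Frobenius risk for $X$ is at least $Kr$ times this quantity. Choose $K$ so that $(p+n)/K\le c_1tn'/4$ for large $n$. Then the Bayes risk exceeds the right side of \eqref{eq-CRup} by at least $Krc_1tn'/2$. That right side is $O(Krn)$, and $n'/n\to1-\rho>0$. Hence every estimator has risk at least $(1+c)\tr\CR(\U)$ at some point in the support of the prior. \qed

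\end{document}
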